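# The Sharp Regularity Exponent 5/2 in Bilevel Parameter Learning for Total Variation Optical Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case smoothness of the upper-level loss when the weight of isotropic total variation (TV) in the combined local-global optical flow model is learned from ground truth. The model is discrete, and the local data matrices are assumed to have full rank. For every $n\ge1$ we construct two frames with $O(n)$ pixels and a ground truth for which the optimal parameter is unique and a one-sided expansion of the loss at this parameter contains a term of order $5/2+1/(2^{n+2}-2)$. The windows are $5\times5$, and the structure tensors are uniformly well conditioned. The examples are asymptotically extremal: under the rank assumption, the flow and the loss are always piecewise $C^{2,1/2}$ in the parameter, up to the endpoints of each piece. The smallest non-integer exponent of the flow on grids with at most $N$ pixels is $5/2+2^{-\Theta(N)}$. Hence a one-sided second-order test is always available for TV, whereas one-sided third derivatives need not exist, even at the optimum. The results also hold for TV denoising.

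**Keywords:** Bilevel Optimization, Optical Flow, Total Variation, Solution Path, Second-Order Conditions, Puiseux Series

## 1 Introduction

Optimality conditions for a learned regularization parameter describe the derivatives of a loss along the path of regularized solutions. A nonsmooth regularizer produces kinks in this path, and an optimal parameter may lie at one of them. This paper asks how many one-sided derivatives survive at a kink of the isotropic total variation (TV) model.

The combined local-global (CLG) approach to optical flow [1] adds a global regularizer to the Lucas–Kanade data term. With the TV regularizer and a ground-truth flow $w_g$ on a grid $\Omega$ of $N$ pixels, the learning problem is

$$
\min_{\alpha\ge0}\ Q(\alpha):=\|w_\alpha-w_g\|^2,\qquad
w_\alpha=\operatorname*{arg\,min}_{w\in\mathbb R^{2N}}\ \frac12\sum_{p\in\Omega}\|A_pw(p)-b_p\|^2+\alpha\mathcal R_{TV}(w). \tag{1.1}
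$$

Kalmoun [2] analyzes (1.1) and its quadratic counterpart. In the quadratic case $Q$ is infinitely differentiable, and [2, Theorem 4] gives a second-order condition. For TV, [2] proves existence and a first-order positivity test. Its conclusion leaves open the description of $\alpha\mapsto w_\alpha$ that higher-order conditions would need.

For anisotropic TV the path is piecewise linear [3], so one-sided derivatives of all orders exist. For isotropic TV, Vaiter et al. [4] prove smooth dependence on the data outside a negligible transition set. De los Reyes and Villacís [5] prove Lipschitz continuity and directional differentiability in the parameter. De los Reyes [6] derives second-order sufficient conditions for a lifted problem with complementarity constraints, whose multipliers are obtained under rank conditions.

General semialgebraic theory [7] gives a first-order expansion with remainder $O(t^{1+\gamma})$, where $\gamma>0$ depends on the instance. Chen, Ma and Sun [8] show that the corresponding order of semismoothness has no uniform positive lower bound for projections onto slices of the semidefinite cone. Their sets are designed for this purpose, whereas in (1.1) the regularizer is fixed and only the data can be chosen. To our knowledge, the worst exponent for isotropic TV has not been determined before.

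The main contributions are listed below. All of them assume that the matrices $A_p$ have full rank.

- Frames with $O(n)$ pixels and $5\times5$ windows for which one entry of $w_{1-t}$ is asymptotic to a positive multiple of $t^{\beta_n}$, where
$$\beta_n:=\frac52+\frac1{2^{n+2}-2}=\frac83,\ \frac{18}{7},\ \frac{38}{15},\ \dots$$
(Theorem 7). For a suitable ground truth, the same power appears in $Q$ at its unique global minimizer (Theorem 10).
- A matching bound: $w_\alpha$ and $Q$ are always piecewise $C^{2,1/2}$ (Theorem 2). Neither strict complementarity nor uniqueness of the dual field is required.
- The dependence on the grid size: the smallest non-integer exponent is $5/2+2^{-\Theta(N)}$ (Corollary 8).

Three ingredients come from earlier work. The description of gradients by lengths and angles is used in [6]. The sign argument in the first step of Lemma 1 is adapted from Stewart's bound for scaled projections [9]. Chains of repeated squarings are a known source of extreme exponents in conic optimization [8, 10], and we realize such a chain in the TV optimality system.

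Section 2 fixes the setting. Section 3 proves the regularity bound, and Section 4 constructs the examples. Section 5 treats the upper-level loss, and Section 6 discusses limitations.

## 2 Discrete Setting and Problem Formulation

We use the model of [2]. Pixels are $p=(i,j)$, with row $1\le i\le n_y$ and column $1\le j\le n_x$. The shifts to the next column and row are $e_x$ and $e_y$, and all norms are Euclidean. For a scalar field $s$, extended by zero outside $\Omega$, let

$$
\nabla s(p)=(Ks)(p):=\bigl(s(p+e_x)-s(p),\ s(p+e_y)-s(p)\bigr),\qquad TV(s):=\sum_{p\in\Omega}\|\nabla s(p)\|.
$$

For a flow $w=(u;v)$ we have $\mathcal R_{TV}(w):=TV(u)+TV(v)=\sum_{i=1}^{2N}\|K_iw\|$, where $K_iw\in\mathbb R^2$ is the gradient of one component at one pixel.

Given frames $I_1,I_2$, put $I_t:=I_2-I_1$. The derivatives $I_x,I_y$ are central differences of $(I_1+I_2)/2$, replaced by one-sided differences at the border. For each $q$ in the window $\Omega_p$, the matrix $A_p$ has the row $(I_x(q),I_y(q))$, and $b_p$ has the entry $-I_t(q)$. In our examples, $\Omega_p$ is the intersection of $\Omega$ with the $5\times5$ square centered at $p$. Our standing assumption is

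$$\textbf{(A1)}\qquad \operatorname{rank}A_p=2\quad\text{for all }p\in\Omega.$$

Up to a constant, the data term is then $\frac12w^\top\mathcal Mw-f_{\rm LK}^\top w$, where $\mathcal M\succ0$ has the blocks $A_p^\top A_p$ and $f_{\rm LK}$ collects the vectors $A_p^\top b_p$. Write $\nu(g):=g/\|g\|$. The flow $w_\alpha$ is characterized by the existence of vectors $z_i$ with

$$
\mathcal Mw_\alpha-f_{\rm LK}+\alpha\sum_iK_i^\top z_i=0,\qquad \|z_i\|\le1,\qquad z_i=\nu(K_iw_\alpha)\ \text{ if }K_iw_\alpha\ne0. \tag{2.1}
$$

The path is continuous and vanishes for large $\alpha$ [2, Proposition 2 and Corollary 5]. It is semialgebraic by (2.1) and the Tarski–Seidenberg theorem.

A *Puiseux series* is a convergent series in $t^{1/q}$, for small $t>0$ and some integer $q\ge1$, with finitely many negative powers. We use two classical facts (see [11]).

- **(F1)** A semialgebraic function of one variable is analytic outside a finite set, and on each side of every point it is given by a Puiseux series.
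- **(F2)** The number of nonsingular complex solutions of a square polynomial system is at most the product of the degrees.

Puiseux series are closed under field operations, differentiation and substitution into analytic functions. Termwise differentiation gives

$$
\varphi=O(t^\gamma)\ \Rightarrow\ \varphi'=O(t^{\gamma-1}),\qquad\qquad \varphi=O(1)\ \Rightarrow\ \varphi'=o(1/t). \tag{2.2}
$$

Fix $\alpha_*\ge0$ and a sign, where only $+$ is admissible at $\alpha_*=0$. The *singular exponent* of $t\mapsto w_{\alpha_*\pm t}$ is the smallest non-integer exponent in its Puiseux series, or $\infty$ if there is none. Let $\beta(N)$ be the infimum of the singular exponents over all instances with (A1) and at most $N$ pixels, all $\alpha_*$ and all admissible signs.

## 3 Regularity of the Solution Path

The difficulty lies in the gradients that vanish at $\alpha_*$ but not nearby. The next lemma treats them abstractly. In it, $\lambda_i$ is the length of such a gradient, and $c_i,s_i$ are the cosine and sine of the angle to its limiting direction.

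**Lemma 1.** *Let $V$ be a Euclidean space, and let $a_i,b_i\in V$ for $i$ in a finite set $S$. Let $G:V\times\mathbb R\to V$ be analytic near $(0,0)$, with $H:=D_xG(0,0)$ symmetric positive definite. Suppose that Puiseux series $x\to0$, $s_i\to0$, $\lambda_i>0$ and $c_i:=\sqrt{1-s_i^2}$ satisfy*

$$
\langle a_i,x\rangle=\lambda_ic_i,\qquad \langle b_i,x\rangle=\lambda_is_i, \tag{3.1}
$$

$$
G(x,t)+\sum_{i\in S}\bigl(s_ib_i-(1-c_i)a_i\bigr)=0. \tag{3.2}
$$

*Then $x(t)=td+t^2y_0+o(t^{5/2})$ for some $d,y_0\in V$.*

*Proof.* **Step 1: $x$ and $s$ are $O(t)$.** Letting $t\to0$ in (3.2) gives $G(0,0)=0$, so $G(x,t)=Hx+O(t+\|x\|^2)$. Pairing (3.2) with $x$ gives
$$\langle G(x,t),x\rangle=-\sum_i\lambda_i(1-c_i)\le0.$$
Hence $x=O(t)$ and $\lambda_i=O(t)$.

If $s=(s_i)$ is not $O(t)$, then $s=t^\gamma\zeta+o(t^\gamma)$ with $0<\gamma<1$ and $\zeta\ne0$. Dividing (3.2) by $t^\gamma$ and letting $t\to0$ gives $\sum_i\zeta_ib_i=0$. By (3.1), $\sum_i\zeta_i\lambda_is_i=0$. This is impossible, because every term with $\zeta_i\ne0$ is positive for small $t$.

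**Step 2: rescaling.** Let $P$ be the orthogonal projector onto $W:=\{b_i:i\in S\}^\perp$, and let $h:=\partial_tG(0,0)$. Since $\langle b_i,x\rangle=O(t^2)$, we have $x-Px=O(t^2)$. Applying $P$ to (3.2) gives $PHPx+tPh=O(t^2)$. Therefore $x=td+O(t^2)$, where $d\in W$ solves $P(Hd+h)=0$.

Write $x=td+t^2y$ and $s_i=t\mu_i$, with bounded Puiseux series $y$ and $\mu_i$. For a constant vector $g$,
$$G(x,t)=t(Hd+h)+t^2(Hy+g)+O(t^3).$$
With $\delta_i:=\langle a_i,d\rangle$ and $\ell_i:=\langle a_i,y\rangle$, equations (3.1) and (3.2) give

$$
\sum_i\mu_ib_i=-(Hd+h)+O(t), \tag{3.3}
$$

$$
P\Bigl(Hy+g-\tfrac12\sum_i\mu_i^2a_i\Bigr)=O(t), \tag{3.4}
$$

$$
\langle b_i,y\rangle=(\delta_i+t\ell_i)\,\mu_i/c_i. \tag{3.5}
$$

Since $\langle a_i,x\rangle>0$, the set $S$ splits into $S_+:=\{i:\delta_i>0\}$ and $S_0:=\{i:\delta_i=0\}$, and $\ell_i>0$ on $S_0$. Let $P_0$ be the orthogonal projector onto $\{b_i:i\in S_0\}^\perp$.

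**Step 3: $\mu_i'$ is bounded on $S_+$.** By (2.2), differentiation of (3.3) and (3.5) gives

$$
\sum_i\mu_i'b_i=O(1),\qquad \langle b_i,y'\rangle=\delta_i\mu_i'+O(1). \tag{3.6}
$$

Put $M(t):=\sum_{S_+}|\mu_i'|$. Then $y'-P_0y'=O(1)$ and $y'-Py'=O(1+M)$. The vector $\chi:=P_0y'-Py'$ is therefore $O(1+M)$. It satisfies $\langle b_i,\chi\rangle=0$ on $S_0$ and $\langle b_i,\chi\rangle=\delta_i\mu_i'+O(1)$ on $S_+$. Pairing the first relation in (3.6) with $\chi$ gives $\sum_{S_+}\delta_i(\mu_i')^2=O(1+M)$. Hence $M=O(1)$, and

$$
y'-Py'=O(1),\qquad \sum_{S_0}\mu_i'b_i=O(1). \tag{3.7}
$$

**Step 4: an energy estimate for $y'$.** By (2.2), $y'$ and all $\mu_i'$ are $o(1/t)$. The same holds for $\xi:=Hy'-\sum_{S_0}\mu_i\mu_i'a_i$. Differentiation of (3.4), together with $M=O(1)$, gives $P\xi=O(1)$. Consequently,

$$
\langle Hy',y'\rangle-\sum_{S_0}\mu_i\mu_i'\ell_i'=\langle\xi,y'\rangle=\langle P\xi,y'\rangle+\langle\xi,y'-Py'\rangle=o(1/t). \tag{3.8}
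$$

By (3.5), the series $\sigma:=(y-P_0y)/t$ is bounded, and $\langle b_i,\sigma\rangle=\ell_i\mu_i+O(t^2)$ on $S_0$. Thus $\sigma'=o(1/t)$, and $\langle b_i,\sigma'\rangle=\ell_i'\mu_i+\ell_i\mu_i'+O(t)$ on $S_0$. Pairing the second relation in (3.7) with $\sigma'$ gives

$$
\sum_{S_0}\bigl(\mu_i\mu_i'\ell_i'+\ell_i(\mu_i')^2\bigr)=o(1/t). \tag{3.9}
$$

The mixed terms cancel in the sum of (3.8) and (3.9):

$$
\langle Hy',y'\rangle+\sum_{S_0}\ell_i(\mu_i')^2=o(1/t).
$$

Since $H\succ0$ and $\ell_i>0$ on $S_0$, we obtain $y'=o(t^{-1/2})$. Integration gives $y=y_0+o(t^{1/2})$. ∎

**Theorem 2.** *Assume (A1). For every $\alpha_*\ge0$ and each admissible sign, there are vectors $d_\pm,y_\pm$ with*

$$
w_{\alpha_*\pm t}=w_{\alpha_*}+td_\pm+t^2y_\pm+o(t^{5/2}). \tag{3.10}
$$

*Thus every singular exponent exceeds $5/2$. At $\alpha_*=0$ it exceeds $7/2$. Moreover, $[0,\infty)$ is a finite union of closed intervals, on each of which $w_\alpha$ and $Q$ are of class $C^{2,1/2}$.*

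*Proof.* By (F1), each $K_iw_{\alpha_*\pm t}$ is either zero for all small $t>0$ or nonzero for all small $t>0$. Let $Z$ be the set of indices of the first kind. Let $V:=\bigcap_{i\in Z}\ker K_i$, with orthogonal projector $\Pi$. Applying $\Pi$ to (2.1) removes the terms with $i\in Z$.

Suppose first that $\alpha_*>0$. Put $x:=w_{\alpha_*\pm t}-w_{\alpha_*}\in V$ and $S:=\{i\notin Z:K_iw_{\alpha_*}=0\}$. For $i\in S$, the Puiseux series $z_i=\nu(K_ix)$ converges to a unit vector $z_i^0$. Choose a unit vector $n_i\perp z_i^0$, write $z_i=c_iz_i^0+s_in_i$, and set

$$
a_i:=\Pi K_i^\top z_i^0,\qquad b_i:=\Pi K_i^\top n_i,\qquad\lambda_i:=\|K_ix\|.
$$

Then (3.1) and (3.2) hold with

$$
G(x,t):=\Pi\Bigl[\frac{\mathcal M(w_{\alpha_*}+x)-f_{\rm LK}}{\alpha_*\pm t}+\sum_{K_iw_{\alpha_*}\ne0}K_i^\top\nu\bigl(K_i(w_{\alpha_*}+x)\bigr)\Bigr]+\sum_{i\in S}a_i.
$$

Away from zero, $\nu$ is analytic and has a symmetric positive semidefinite derivative. Hence $D_xG(0,0)\succ0$, and Lemma 1 gives (3.10).

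Now let $\alpha_*=0$. By (2.1), the quotient $(w_t-w_0)/t$ is bounded, so it has a limit $d$. Put $x:=(w_t-w_0)/t-d$ and $S:=\{i\notin Z:K_iw_0=K_id=0\}$. Define $a_i,b_i,\lambda_i,s_i$ as before, and let

$$
G(x,t):=\Pi\Bigl[\mathcal M(d+x)+\sum_{K_iw_0\ne0}K_i^\top\nu\bigl(K_iw_0+tK_i(d+x)\bigr)+\sum_{K_iw_0=0\ne K_id}K_i^\top\nu\bigl(K_i(d+x)\bigr)\Bigr]+\sum_{i\in S}a_i.
$$

Lemma 1 applies again. It shows that $w_t=w_0+td+tx$ is a cubic polynomial up to $o(t^{7/2})$.

By (F1), the path is analytic outside a finite set. By (3.10) and (2.2), its third derivative is $O(t^{-1/2})$ at distance $t$ from a point of that set. Its second derivative is therefore $\frac12$-Hölder on each closed piece. The same holds for $Q$, which is a quadratic polynomial in $w_\alpha$. ∎

**Proposition 3.** *Assume (A1). On a grid of $N$ pixels, every singular exponent is at least $5/2+2^{-6N-1}$.*

*Proof.* Keep $Z$, $V$ and $\Pi$ from the preceding proof. For small $t>0$, the unknowns $Y=(w,(z_i,\lambda_i)_{i\notin Z})$, with $w\in V$, solve the square system

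$$
\Pi\Bigl(\mathcal Mw-f_{\rm LK}+(\alpha_*\pm t)\sum_{i\notin Z}K_i^\top z_i\Bigr)=0,\qquad K_iw=\lambda_iz_i,\qquad z_i^\top z_i=1.
$$

At most $6N$ of these equations are quadratic, and the others are linear. A vector in the kernel of the Jacobian satisfies $z_i^\top\dot z_i=0$ and $K_i\dot w=\dot\lambda_iz_i+\lambda_i\dot z_i$. Pairing the first linearized equation with $\dot w$ gives
$$\dot w^\top\mathcal M\dot w+(\alpha_*\pm t)\sum_i\lambda_i\|\dot z_i\|^2=0.$$
Since $\lambda_i>0$, the kernel is trivial.

Write $Y$ as a holomorphic function of $\varepsilon=t^{1/q}$ with $q$ minimal. For $\zeta^q=1$, the functions $Y(\zeta\varepsilon)$ solve the same system, and they are pairwise distinct by minimality. A nonzero holomorphic function has isolated zeros. For small $\varepsilon>0$, these $q$ solutions are therefore distinct and nonsingular, and (F2) gives $q\le2^{6N}$. A multiple of $1/q$ that exceeds $5/2$ does so by at least $1/(2q)$. ∎

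## 4 Examples with Nearly Extremal Exponents

Our frames will have diagonal structure tensors, so that $u_\alpha$ solves a scalar problem

$$
\min_u\ \sum_{p\in\Omega}\Bigl(\tfrac12\omega(p)u(p)^2-f(p)u(p)\Bigr)+\alpha\,TV(u). \tag{4.1}
$$

We allow any weights $\omega>0$ that equal $1$ at all pixels with a full $5\times5$ window. We first solve the optimality system for $\alpha=1-t$ on a subspace of piecewise constant fields. We then verify it on the whole grid, and finally construct the frames. The auxiliary notation of Section 3 is not retained.

### 4.1 The grid

Let $m=10\ell+5$, where $\ell$ is an absolute constant fixed below. Given $n\ge1$, take $n_x=(n+2)m$ and $n_y\ge m+3$. For $1\le k\le n+1$, the $k$th *block* is

$$
\{(i,j):1\le i\le m,\ (k-1)m<j\le km\}\ \cup\ \{(m+1,km-1)\},
$$

and $p_k:=(m+1,km)$. The pixels outside the blocks, other than the $p_k$, form the *background*.

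Block $k$ contains $4\ell^2$ anchors $a=(5i',(k-1)m+5j')$, with $1\le i',j'\le2\ell$. The pair of pixels $\{a+e_x,a+e_y\}$ is called a *tuner*. Let $\Gamma_k$ be block $k$ without its tuners.

Let $V$ be the space of fields that vanish on the background and are constant on each $\Gamma_k$. We denote the value on $\Gamma_k$ by $x_k$, the value at $p_k$ by $x_k+\sigma_k$, and the values on a tuner of block $k$ by $x_k+y_1$ and $x_k+y_2$. With $x_{n+2}:=0$, such a field has the following values near $p_k$:

$$
\begin{array}{c|cccc} & km-2 & km-1 & km & km+1\\ \hline m & x_k & x_k & x_k & x_{k+1}\\ m+1 & 0 & x_k & x_k+\sigma_k & 0\\ m+2 & 0&0&0&0\end{array}
$$

Its gradient can be nonzero only at the pixels in the next table.

| Pixels | Gradient |
|---|---|
| $(i,km)$, $1\le i<m$ | $(x_{k+1}-x_k,\,0)$ |
| $(m,j)$, $(k-1)m<j\le km-2$ | $(0,\,-x_k)$ |
| $(m,km)$ | $(x_{k+1}-x_k,\,\sigma_k)$ |
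| $(m+1,km-2)$ | $(x_k,\,0)$ |
| $(m+1,km-1)$ | $(\sigma_k,\,-x_k)$ |
| $p_k$ | $-(x_k+\sigma_k)(1,1)$ |
| an anchor $a$ | $(y_1,y_2)$ |
| $a+e_x$ and $a+e_y$ | $-y_1(1,1)$ and $-y_2(1,1)$ |
| $a+e_x-e_y$ and $a+e_y-e_x$ | $(0,y_1)$ and $(y_2,0)$ |

Let $\mathcal F$ be the set of all other pixels. We claim that

$$
V=\{u:\nabla u(p)=0\text{ for all }p\in\mathcal F\}. \tag{4.2}
$$

Suppose that $\nabla u=0$ on $\mathcal F$. Each background pixel in $\mathcal F$ is linked downward to a zero value outside the grid. The remaining background pixels $(m+1,km-2)$ are linked to their left neighbors. Hence $u=0$ on the background.

In $\Gamma_k$, every pixel has a left or upper neighbor in $\Gamma_k\cap\mathcal F$, except the top left corner and the pixels $a+e_x+e_y$. The latter are linked through $a+2e_x+e_y$ to $a+2e_x$, which lies in the preceding row. Induction in row-by-row order shows that $u$ is constant on $\Gamma_k$. This proves (4.2).

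Put $c:=1+\sqrt2$. If $x_1>\dots>x_{n+1}>0$ and all $\sigma_k>0$, the table gives

$$
\begin{aligned}
TV(u)={}&\sum_{k=1}^{n+1}\Bigl[\sqrt{x_k^2+\sigma_k^2}+\sqrt{(x_k-x_{k+1})^2+\sigma_k^2}+\sqrt2\,(x_k+\sigma_k)+L_kx_k\Bigr]\\
&+\sum_{\text{tuners}}\bigl[\|y\|+c(|y_1|+|y_2|)\bigr],
\end{aligned} \tag{4.3}
$$

where $L_1=2(m-1)$ and $L_k=m-1$ for $k\ge2$.

### 4.2 The reduced optimality system

The tuners allow us to prescribe two Taylor coefficients in the equation of each block. Write $\mathbf 1=(1,1)$. In a block with value $x$, stationarity at the two pixels of a tuner with data $f\in\mathbb R^2$ reads

$$
x\mathbf 1+y-f+(1-t)\bigl(\nu(y)+c\operatorname{sgn}y\bigr)=0. \tag{4.4}
$$

Let $T(x,t)$ be the derivative of the tuner terms of this block in (4.3) when $x$ varies and the values at the tuner pixels stay fixed, evaluated at the solutions of (4.4).

**Lemma 4.** *There is an absolute constant $C_0$ such that, whenever $|\gamma_1|+|\gamma_2|\le\ell^2/C_0$, the data on the tuners of a block can be chosen with the following properties. The equations (4.4) have analytic solutions near $(x,t)=(0,0)$, whose entries are nonzero and smaller than $8$ in absolute value. Moreover, for some $\tau>0$,*

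$$
T(x,t)=\gamma_1t+\gamma_2t^2+\tau x+O(|t|^3+|tx|+x^2).
$$

*Proof.* For a sign $s$ and $\lambda\in[\frac12,\frac52]$, give a tuner the data $f=s\bigl((3,4)/\lambda+c\mathbf 1\bigr)$. Substitution shows that (4.4) is solved by

$$
y=s\bigl(\xi-(1-t)\nu(\xi)\bigr),\qquad \xi:=(3,4)/\lambda+(ct-sx)\mathbf 1. \tag{4.5}
$$

Here we use that, near the origin, $\xi$ has positive entries and $\|\xi\|>1-t$. This tuner contributes
$$-\langle\mathbf 1,\nu(y)+c\operatorname{sgn}y\rangle=-s\,h\bigl(\lambda(ct-sx)\bigr)$$
to $T$, where

$$
h(r):=2c+\frac{\sqrt2\,(7+2r)}{\sqrt{(7+2r)^2+1}},\qquad h'(0)>0,\quad h''(0)<0.
$$

Use $\ell^2$ tuners of each of the four types $(s,\lambda)=(\pm1,1\pm\delta_1)$ and $(\pm1,2\pm\delta_2)$, with matching signs and $|\delta_1|,|\delta_2|\le\frac12$. The constant terms cancel. Taylor expansion gives the stated form with

$$
\gamma_1=-2\ell^2c\,h'(0)(\delta_1+\delta_2),\qquad\gamma_2=-2\ell^2c^2h''(0)(\delta_1+2\delta_2),\qquad\tau=6\ell^2h'(0).
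$$

The map $(\delta_1,\delta_2)\mapsto(\gamma_1,\gamma_2)/\ell^2$ is a fixed invertible linear map, which proves the claim. ∎

Let $\theta_k$ and $\phi_k$ be the polar angles of $(x_k,\sigma_k)$ and $(x_k-x_{k+1},\sigma_k)$. Put $W_k:=\sum_{\Gamma_k}\omega$ and $F_k:=\sum_{\Gamma_k\cup\{p_k\}}f$. By (4.3), stationarity along the indicators of $\{p_k\}$ and $\Gamma_k\cup\{p_k\}$ reads

$$
\sin\theta_k+\sin\phi_k+\sqrt2=\frac{f(p_k)-x_k-\sigma_k}{1-t}, \tag{4.6}
$$

$$
\cos\theta_k+\cos\phi_k-\cos\phi_{k-1}+\sqrt2+L_k+T_k(x_k,t)=\frac{F_k-(W_k+1)x_k-\sigma_k}{1-t}. \tag{4.7}
$$

Terms containing $\phi_0$ are omitted. Together with (4.4), these equations express stationarity on $V$.

We choose $f(p_k)$ and $F_k$ so that (4.6) and (4.7) hold at the limiting values

$$
t=x_k=\sigma_k=T_k=0,\qquad \theta_k=\phi_k=0\ \ (k\le n),\qquad\theta_{n+1}=\phi_{n+1}=\pi/2.
$$

Thus $f(p_k)=\sqrt2$ for $k\le n$, $f(p_{n+1})=c+1$, and $0<F_k\le2m+2$. We then choose the tuners so that, up to $O(t^3)$,

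$$
T_k(0,t)=\begin{cases}F_k(t+t^2)+\kappa_kt^2,&k\le n,\\[2pt] (F_{n+1}-c-1)(t+t^2)-\frac94t^2,&k=n+1,\end{cases} \tag{4.8}
$$

with $\kappa_1=\frac12$ and $\kappa_k=\frac14$ for $2\le k\le n$. The required coefficients are $O(\ell)$, uniformly in $n$, and Lemma 4 permits coefficients of order $\ell^2$. We fix $\ell$ so large that all these choices are possible.

**Lemma 5.** *For small $t>0$, the system (4.6), (4.7) has a solution with $x_1>\dots>x_{n+1}>0$ and all $\sigma_k>0$. It tends to the limiting values above, and for some $C_n>0$,*

$$
x_1=C_nt^{\beta_n}(1+o(1)),\qquad x_{n+1}=O(t^3),\qquad\sigma_{n+1}=(c+1)t+O(t^3).
$$

*Proof.* Let $q:=2^{n+1}-1$, and substitute

$$
t=\varepsilon^q,\qquad x_k=X_k\,t^2\varepsilon^{2^{n+1}-2^{n+1-k}},\qquad\sigma_k=S_k\,tx_k\ \ (k\le n),\qquad\sigma_{n+1}=S_{n+1}t,
$$

with positive unknowns $X_k,S_k$. Then $x_{n+1}=X_{n+1}t^3$. For $k\le n$,

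$$
\rho_k:=\frac{x_{k+1}}{x_k}=\frac{X_{k+1}}{X_k}\,\varepsilon^{2^{n-k}},\qquad\tan\theta_k=S_kt,\qquad\tan\phi_k=\frac{S_kt}{1-\rho_k}.
$$

Also $\phi_{n+1}=\theta_{n+1}$ and $\cot\theta_{n+1}=X_{n+1}t^2/S_{n+1}$. All angles are therefore analytic in $(X,S,\varepsilon)$ near $\varepsilon=0$. In this proof, $O(t^j)$ denotes $t^j$ times an analytic function of these variables.

After division by $t$, equations (4.6) become

$$
S_k\,\frac{2-\rho_k}{1-\rho_k}=\sqrt2+O(t)\quad(k\le n),\qquad S_{n+1}=c+1+O(t^2).
$$

Near any positive $X$ and $\varepsilon=0$, the implicit function theorem determines $S$ as a positive analytic function of $(X,\varepsilon)$. With $\eta_k:=\rho_k/(2-\rho_k)$, we obtain for $k\le n$

$$
1-\cos\theta_k=\tfrac14t^2(1-\eta_k)^2+O(t^3),\qquad1-\cos\phi_k=\tfrac14t^2(1+\eta_k)^2+O(t^3). \tag{4.9}
$$

Put $\mu_k:=W_k+1+\tau>0$. For $k\le n$ we have $x_k=O(t^2)$ and $\sigma_k=O(t^3)$. By (4.8), equations (4.7) therefore reduce to

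$$
(1-\cos\theta_k)+(1-\cos\phi_k)-(1-\cos\phi_{k-1})=\kappa_kt^2+\mu_kx_k+O(t^3)\qquad(k\le n),
$$

$$
2\cos\theta_{n+1}+(1-\cos\phi_n)=\tfrac94t^2+O(t^3),
$$

where the third bracket is absent for $k=1$. Insert (4.9), divide by $t^2$, and set $\eta_0:=0$. This gives

$$
\eta_k^2-\eta_{k-1}-\tfrac12\eta_{k-1}^2=2\mu_kX_k\,\varepsilon^{2^{n+1}-2^{n+1-k}}+O(t)\qquad(k\le n), \tag{4.10}
$$

$$
\frac{2X_{n+1}}{c+1}+\tfrac14(1+\eta_n)^2=\tfrac94+O(t). \tag{4.11}
$$

Divide the $k$th equation in (4.10) by $\varepsilon^{2^{n+1-k}}$. The result is still analytic. The remainder vanishes at $\varepsilon=0$ because $q>2^n$, and the term with $\mu_k$ survives only for $k=1$. With $r_k:=X_{k+1}/(2X_k)$, the system at $\varepsilon=0$ is

$$
r_1^2=2\mu_1X_1,\qquad r_k^2=r_{k-1}\quad(2\le k\le n),\qquad X_{n+1}=c+1. \tag{4.12}
$$

It has exactly one positive solution. Indeed, the first $n$ equations give $r_k=r_n^{2^{n-k}}$ and $X_1=r_n^{2^n}/(2\mu_1)$. The last equation then reads $2^{n-1}r_n^q/\mu_1=c+1$.

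In the variables $\log X_k$, (4.12) is a square linear system with a unique solution. Its Jacobian is therefore nonsingular, and the implicit function theorem continues the solution to small $\varepsilon>0$. The inequalities and limits follow from the substitution. Finally, $x_1=X_1t^{2+2^n/q}$, and $2+2^n/q=\beta_n$. ∎

### 4.3 The dual field and the frames

Let $u(t)\in V$ be the field given by Lemma 5 and (4.5). Its gradient is nonzero at every pixel outside $\mathcal F$. Put $z(t):=\nu(\nabla u(t))$ at those pixels and $z(t):=0$ on $\mathcal F$. Both fields have limits as $t\downarrow0$, and we define

$$
f^0:=\omega\,u(0)+K^\top z(0).
$$

This field is supported in the first $m+2$ rows, and $|f^0|\le12$.

**Proposition 6.** *Let $\tilde z$ be supported in $\mathcal F$, with $\|\tilde z(p)\|\le\frac12$ for all $p$, and let $f:=f^0+K^\top\tilde z$. For all small $t\ge0$, the solution of (4.1) at $\alpha=1-t$ is $u(t)$.*

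*Proof.* The equations (4.4), (4.6) and (4.7) involve the data only through their inner products with $V$. Letting $t\to0$ in these equations shows that $f^0$ has exactly the inner products prescribed in Section 4.2. So does $f$, because $K^\top\tilde z\perp V$. Hence

$$
\Delta(t):=\frac{f-\omega u(t)}{1-t}-K^\top\bigl(z(t)+\tilde z\bigr)
$$

is orthogonal to $V$. It tends to zero by the definition of $f$.

By (4.2), $V^\perp$ is the image under $K^\top$ of the dual fields supported in $\mathcal F$. Thus $\Delta(t)=K^\top\hat z(t)$, with $\hat z(t)$ supported in $\mathcal F$ and $\hat z(t)\to0$. For small $t$, the field $z(t)+\tilde z+\hat z(t)$ has norm less than $1$ on $\mathcal F$ and equals $\nu(\nabla u(t))$ elsewhere. It therefore certifies optimality. The case $t=0$ follows by continuity. ∎

**Theorem 7.** *For every $n\ge1$ there are frames $I_1,I_2$ on a grid with $O(1)$ rows and $O(n)$ columns that have the following properties for $5\times5$ windows. All matrices $A_p^\top A_p$ are diagonal, with eigenvalues in $[6/25,1]$. At some pixel $p_*$,*

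$$
u_{1-t}(p_*)=C_nt^{\beta_n}(1+o(1))\quad\text{as }t\downarrow0,\qquad C_n>0. \tag{4.13}
$$

*An expansion of the form (4.13) also occurs for the identity data term $\mathcal M=I$, that is, for TV denoising.*

*Proof.* For $\mathcal M=I$, take $w_0=(f^0;0)$ and $p_*\in\Gamma_1$, and apply Lemma 5 and Proposition 6 with $\omega\equiv1$.

For the frames, let $n_y\equiv3\pmod{10}$. Let $\psi$ be the $10$-periodic sequence with

$$
(\psi_1,\dots,\psi_{10})=(0,1,0,-1,0,-1,2,-1,0,-1).
$$

Put $\bar I(i,j):=(j+\psi_i)/5$, $I_1:=\bar I-I_t/2$ and $I_2:=\bar I+I_t/2$, where $I_t$ is chosen below. Then $I_x\equiv\frac15$. Down each column, $5I_y$ repeats the pattern $(1,0,-1,0,0)$, and the one-sided differences in the first and last rows agree with this pattern.

The rows of any window, truncated or not, contain exactly one $1$ and one $-1$ of the pattern. For a window with $h_p$ rows and $l_p$ columns, where $h_p,l_p\in\{3,4,5\}$, we get

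$$
A_p^\top A_p=\frac{l_p}{25}\operatorname{diag}(h_p,2).
$$

The two flow components decouple. The component $u_\alpha$ solves (4.1) with $\omega(p)=h_pl_p/25$ and

$$
f=-\tfrac15B_{n_y}I_tB_{n_x}. \tag{4.14}
$$

Here fields are viewed as matrices, and $B_r$ is the symmetric $r\times r$ matrix with entries $1$ for $|i-j|\le2$ and $0$ otherwise.

Subtracting consecutive rows shows that $g\in\ker B_r$ if and only if $g$ is $5$-periodic, $g_1+g_2+g_3=g_4=g_5=0$, and $g_{r-4}=g_{r-3}=0$. Since $5$ divides $n_x$, the matrix $B_{n_x}$ is invertible. Since $n_y\equiv3\pmod5$, the range of $B_{n_y}$ consists of the vectors whose sums $\Sigma_1,\Sigma_2,\Sigma_3$ over the residue classes $1,2,3$ modulo $5$ are equal. Thus (4.14) is solvable for $I_t$ whenever every column of $f$ has this property.

We enforce the property through $\tilde z$. For $m+2\le i<n_y$, setting $\tilde z(i,j)=(0,s)$ adds $-s$ to $f(i,j)$ and $s$ to $f(i+1,j)$. Among the three sums of column $j$, this changes only $\Sigma_1$ if $i\equiv0\pmod5$, and only $\Sigma_3$ if $i\equiv3\pmod5$. The sums of $f^0$ are bounded by $12(m+2)$. If $n_y$ is a sufficiently large absolute constant, we can therefore equalize them in every column with $|s|\le\frac12$ at each pixel. Proposition 6 and Lemma 5 now give (4.13). ∎

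**Remark 1.** Replacing both frames by $\frac12+sI_k$, with small $s>0$, brings all intensities into $[0,1]$. This multiplies the data term by $s^2$, so it only moves the singular point from $\alpha=1$ to $\alpha=s^2$.

**Corollary 8.** *There is an absolute constant $c_0>0$ such that, for all large $N$,*

$$
\tfrac52+2^{-6N-1}\ \le\ \beta(N)\ \le\ \tfrac52+2^{-c_0N}.
$$

*The exponent $5/2$ in (3.10) cannot be replaced by any larger constant.*

*Proof.* The lower bound is Proposition 3. The instance of Theorem 7 has $O(n)$ pixels and a singular exponent at most $\beta_n$, which gives the upper bound. ∎

## 5 Consequences for the Upper-Level Problem

Theorem 2 gives a TV counterpart of the second-order test in [2].

**Corollary 9.** *Assume (A1). Let $\alpha_*\ge0$ and $r:=w_{\alpha_*}-w_g$. For each admissible sign,*

$$
Q(\alpha_*\pm t)=Q(\alpha_*)+2t\langle r,d_\pm\rangle+t^2\bigl(\|d_\pm\|^2+2\langle r,y_\pm\rangle\bigr)+o(t^{5/2}).
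$$

*Consequently, $\alpha_*$ is a local minimizer with quadratic growth if and only if, for each admissible sign, either the coefficient of $t$ is positive, or it is zero and the coefficient of $t^2$ is positive.*

*Proof.* With $\delta_\alpha:=w_\alpha-w_{\alpha_*}$,

$$
Q(\alpha)-Q(\alpha_*)=2\langle r,\delta_\alpha\rangle+\|\delta_\alpha\|^2. \tag{5.1}
$$

Inserting (3.10) gives the expansion, and the characterization follows. ∎

The next theorem shows that this expansion cannot be continued to third order. It also shows that a fractional term can decide the borderline case of the test.

**Theorem 10.** *Consider either instance of Theorem 7.*

*(a) There is a ground truth for which $\alpha^*=1$ is the unique global minimizer of $Q$ and*
$$
Q(1-t)=Q(1)+q_2t^2+q_\beta t^{\beta_n}+o(t^{\beta_n}),\qquad q_2>0,\quad q_\beta\ne0.
$$
*In particular, $Q$ has no finite left third derivative at $\alpha^*$. On no left neighborhood of $\alpha^*$ is $Q''$ Hölder continuous with an exponent larger than $\beta_n-2$.*

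*(b) For each choice of sign, there is a ground truth with*
$$
Q(1-t)=Q(1)\pm t^{\beta_n}+o(t^{\beta_n}).
$$

*Proof.* We use (5.1) with $\alpha_*=1$. The residual $r$ can be chosen freely through $w_g=w_1-r$. By Theorem 2, $\|\delta_{1-t}\|^2=\|d_-\|^2t^2+O(t^3)$, and $\beta_n<3$.

(a) Pairing (2.1) with $w_\alpha$ gives $\alpha\,\mathcal R_{TV}(w_\alpha)=\langle f_{\rm LK}-\mathcal Mw_\alpha,w_\alpha\rangle$. Since $u_1\ne0$ on the tuners, $\mathcal R_{TV}(w_1)>0$. Thus $\alpha$ is a Lipschitz function of $w_\alpha$ near $w_1$, and

$$
|\alpha-1|\le C\|\delta_\alpha\|\quad\text{whenever }\|\delta_\alpha\|\text{ is small}. \tag{5.2}
$$

In particular, $d_-\ne0$.

Let $r$ have a single nonzero entry $\varrho$, in the $u$-component at $p_*$. Since $u_1(p_*)=0$,
$$Q(\alpha)-Q(1)=\|\delta_\alpha\|^2+2\varrho\,u_\alpha(p_*).$$
This gives the expansion, with $q_2=\|d_-\|^2$ and $q_\beta=2\varrho C_n$.

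Choose the sign of $\varrho$ so that $\varrho\,u_\alpha(p_*)$ has a nonnegative right derivative at $1$. By (3.10) and (4.13), $\varrho\,u_\alpha(p_*)\ge-C'|\varrho|\,|\alpha-1|^2$ on a fixed neighborhood of $1$.

Now let $|\varrho|$ be small and $\alpha\ne1$. If $\|\delta_\alpha\|>2|\varrho|$, then $Q(\alpha)>Q(1)$, because $|u_\alpha(p_*)|\le\|\delta_\alpha\|$. Otherwise (5.2) applies, and
$$Q(\alpha)-Q(1)\ge(1-2C'C^2|\varrho|)\|\delta_\alpha\|^2>0.$$
Hence $1$ is the unique global minimizer. The statements about derivatives follow by termwise differentiation of the Puiseux series of $Q$.

(b) We exhibit three linear functionals of $\delta_{1-t}$. Its $u$-entry at $p_*$ is $C_nt^{\beta_n}(1+o(1))$. By Lemma 5, its $u$-entry at $p_{n+1}$ is $(c+1)t+O(t^3)$.

For the third functional, take a tuner in block $n+1$, where $x_{n+1}=O(t^3)$. The angle between $\xi$ in (4.5) and $(3,4)$ is $\vartheta t+O(t^2)$ with $\vartheta\ne0$. The increments of the two tuner values, paired with $(3,4)/5$, therefore give $a_1t+\frac12s\vartheta^2t^2+O(t^3)$ for some $a_1$.

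A linear combination of these three functionals yields an $r$ with $2\langle r,\delta_{1-t}\rangle=-\|d_-\|^2t^2\pm t^{\beta_n}+o(t^{\beta_n})$. Equation (5.1) completes the proof. ∎

## 6 Limitations and Conclusion

### 6.1 Limitations

The analysis uses (A1), a scalar parameter and the unsmoothed isotropic TV. The Hölder exponent in Theorem 2 is universal, but the Hölder constant and the number of pieces depend on the data. The vectors $y_\pm$ are obtained as limits, and no closed formula is given for them. At $\alpha=0$ we prove that the singular exponent exceeds $7/2$, but not that this bound is sharp.

The examples are worst-case constructions. They impose exact equalities on real-valued data, and we do not claim that the same exponents occur for typical frames. The ground truths in Theorem 10 are chosen freely, as (1.1) allows, and are not obtained by warping one frame to the other.

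### 6.2 Conclusion

Under the full-rank assumption, the TV loss of the CLG model is piecewise $C^{2,1/2}$, and no larger Hölder exponent is valid for all grids. The second-order test for the quadratic model therefore has a one-sided counterpart for TV. A third derivative can fail to exist even at a unique global minimizer, with standard windows and well-conditioned structure tensors.

Two questions remain. One is which rational numbers above $5/2$ occur as singular exponents. The other is whether the bound $7/2$ is sharp at $\alpha=0$, where the positivity tests are applied.
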